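# Ranking in the Dark: Worst-Case Gaussian Thresholds for ROC-AUC and Average Precision with Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ of $n$ test labels are missing and are imputed as independent Bernoulli variables, a classifier metric becomes random. Dervovic and Cashmore (2025) approximate its distribution by a Gaussian, obtain error $O(m^{-1/2})$ for accuracy and precision, and expect a similar bound for ROC-AUC. We determine how far that guarantee extends. Suppose that scores are distinct, imputation probabilities lie in $[1/3,2/3]$, and $C\le m\le cn$ for suitable absolute constants. The worst-case Kolmogorov–Smirnov error is then $\Theta(\min\{1,n/m^{3/2}\})$ for ROC-AUC and $\Theta(\min\{1,n^2\log(n/m)/m^{5/2}\})$ for average precision. It vanishes exactly when $m\gg n^{2/3}$ and $m\gg n^{4/5}(\log n)^{2/5}$, respectively. The lower bounds hold against every symmetric distribution, and well below the thresholds against every unimodal one. In the same setting, no normalised linear rank metric, a class that includes NDCG, has a better worst-case rate than ROC-AUC.

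## 1 INTRODUCTION

A deployed classifier often has to be evaluated before all of its test labels have arrived. Dervovic and Cashmore (2025) model the absent labels as independent Bernoulli variables and report the resulting predictive distribution of the metric. Their algorithm PEMI samples from this distribution, while PEMI-Gauss replaces it by a Gaussian.

For accuracy and precision, the Gaussian has error $O(m^{-1/2})$ when the $m$ imputation probabilities stay away from $0$ and $1$. The size $n$ of the test set plays no role. The authors also apply PEMI-Gauss to ROC-AUC and suggest that similar bounds should follow from mixing arguments. They leave this, and guarantees for other rank-based metrics, open.

We resolve the question for ROC-AUC and average precision (AP). The table assumes distinct scores, imputation probabilities in $[1/3,2/3]$, and $C\le m\le cn$. Rates are capped at $1$.

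| Metric | Worst-case Gaussian error | Tends to zero |
|---|---|---|
| ROC-AUC | $\Theta(n/m^{3/2})$ | iff $m\gg n^{2/3}$ |
| Average precision | $\Theta(n^2\log(n/m)/m^{5/2})$ | iff $m\gg n^{4/5}(\log n)^{2/5}$ |
| Any normalised linear rank metric | $\Omega(n/m^{3/2})$ | only if $m\gg n^{2/3}$ |

The expected rate $m^{-1/2}$ is therefore correct when a constant fraction of the labels is missing, and fails in the worst case when $m\to\infty$ and $m=o(n)$. The obstruction is a position in the ranking where changing a label barely changes the metric. Many missing labels near that position can matter less than one missing label far from it.

**Related Work.** Kivimäki et al. (2025) compute exact predictive distributions for confusion-matrix metrics in the same Bernoulli model. In information retrieval, Carterette et al. (2006) express AP through a quadratic form in unjudged relevance labels and work with a normal approximation. Jiang (2026) proves asymptotic normality of AP for a fully labelled iid sample. There the ranking is random and the population is fixed, whereas we condition on the ranking and the observed labels.

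General Berry–Esseen bounds for nonlinear statistics (Chen and Shao, 2007; Eichelsbacher et al., 2023) are normalised by a variance. Our upper bounds use the latter paper, and our contribution to them is to determine how degenerate that variance can be. Lower bounds from third moments are classical; see Hall and Barbour (1984). We know of no earlier work giving the rates or thresholds above.

## 2 PROBLEM SETUP

An *instance* consists of scores $\hat y_1\ge\dots\ge\hat y_n$ and parameters $p\in[0,1]^n$. The labels $Y_i\sim\mathcal B(p_i)$ are independent. Observed labels have $p_i\in\{0,1\}$, and the other $m$ labels are missing. Write

$$\xi_i=Y_i-p_i,\quad v_i=p_i(1-p_i),\quad V=\sum_i v_i,\quad N=\sum_iY_i,\quad \bar N=\mathbb EN.$$

An instance is *regular* if its scores are distinct and each missing label has $p_i\in[1/3,2/3]$. In that case $2m/9\le V\le m/4$.

We write $\mathrm d_{\mathsf{KS}}$ for the supremum distance between cdfs, identifying a random variable with its distribution. A distribution is *symmetric* if it is invariant under reflection in some point. It is *unimodal* if its cdf is convex to the left of some point and concave to the right. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\lesssim$ are absolute.

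**Performance Metrics.** Both main metrics are ratios $Q=Z/W$, with $Q=0$ if $W=0$:

$$\text{ROC-AUC:}\quad Z=\sum_{i\ne j}\mathbb 1\{\hat y_i\ge\hat y_j\}Y_i(1-Y_j),\qquad W=\sum_{i\ne j}Y_i(1-Y_j);$$

$$\text{AP:}\quad Z=\sum_i\frac{Y_i}{i}\Big(1+\sum_{j<i}Y_j\Big),\qquad W=N.$$

For AP we always assume distinct scores. PEMI-Gauss returns $\mathcal N(\mu,\sigma^2)$, where

$$\mu=\frac{\mathbb EZ}{\mathbb EW}\in[0,1],\qquad D=Z-\mu W,\qquad s^2=\operatorname{Var}D,\qquad \sigma=\frac{s}{\mathbb EW}.$$

These are the parameters that Dervovic and Cashmore prescribe for ROC-AUC. We use the same prescription for AP.

**Normalised Linear Rank Metrics.** Take weights $w_1\ge\dots\ge w_n$, not all equal, and a concave function $h:\{0,\dots,n\}\to[0,\infty)$ that is positive on $\{1,\dots,n-1\}$. For distinct scores and $0<N<n$, define

$$Q=1-\frac{L}{h(N)},\qquad L=\sum_{i\le N}w_i-\sum_iw_iY_i.\tag{1}$$

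Here $L$ is the shortfall from a perfect ranking. The class contains:

- ROC-AUC, with $w_i=-i$ and $h(N)=N(n-N)$;
- NDCG (Järvelin and Kekäläinen, 2002), with any nonnegative, nonincreasing, nonconstant discount $w$ and $h(N)=\sum_{i\le N}w_i$;
- min–max normalised scores such as BEDROC (Truchon and Bayly, 2007), with $h(N)=\sum_{i\le N}(w_i-w_{n+1-i})$.

## 3 APPROXIMATE DISTRIBUTIONS

All proofs are in Appendix A.

**Quadratic Forms in Bernoulli Variables.** A centred multilinear polynomial of degree two in the labels can be written as

$$F=\sum_ia_i\xi_i+\sum_{i<j}b_{ij}\xi_i\xi_j,\qquad \operatorname{Var}F=\sum_iv_ia_i^2+\sum_{i<j}v_iv_jb_{ij}^2.\tag{2}$$

The coefficients are its first and mixed second derivatives at $p$. We take $b$ symmetric with zero diagonal, and define the seminorms

$$|a|_4=\Big(\sum_iv_ia_i^4\Big)^{1/4},$$

$$\beta(b)=\max\Big\{\big\|(\sqrt{v_iv_j}\,b_{ij})\big\|_{\rm op},\ \max_i\Big(\sum_jv_jb_{ij}^2\Big)^{1/2},\ \max_{i,j}|b_{ij}|\Big\}.$$

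**Lemma 1.** *If $F$ in (2) has variance $1$, then $\mathrm d_{\mathsf{KS}}(F,\mathcal N(0,1))\lesssim|a|_4^2+\beta(b)$.*

**Ratios.** The next bound applies to a given instance and needs no assumption on class balance.

**Proposition 2.** *For ROC-AUC or AP, let $a,b$ be the coefficients of $D$. If $V\ge8$ and $s>0$, then*

$$\mathrm d_{\mathsf{KS}}(Q,\mathcal N(\mu,\sigma^2))\lesssim\frac{|a|_4^2}{s^2}+\frac{\beta(b)}s+\frac1{\sqrt V}.$$

**Influence of a Label.** We call the coefficient $a_i$ of $D$ the *influence* of label $i$. For ROC-AUC, put $g(t)=\sum_{\hat y_j\le t}(1-p_j)-\sum_{\hat y_j\ge t}p_j$. Differentiation gives

$$a_i=g(\hat y_i)-\mu(n-2\bar N)+(1-\mu)(2p_i-1),\qquad b_{ij}=2\mu-1-\mathbb 1\{\hat y_i=\hat y_j\}.\tag{3}$$

With distinct scores this becomes

$$a_i=i_0-i+(1-2\mu)p_i,\qquad i_0=\mu(\bar N+1)+(1-\mu)(n-\bar N).\tag{4}$$

Up to an error of at most one, the influence is the signed distance to the *pivot* $i_0$. For AP,

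$$a_i=\frac1i+\sum_{j\ne i}\frac{p_j}{\max(i,j)}-\mu,\qquad b_{ij}=\frac1{\max(i,j)}.\tag{5}$$

Only a limited number of labels can have influence close to zero. Quantifying this gives the following guarantees.

**Theorem 3 (Gaussian Approximation).** *Consider any instance with $V>0$.*

*(a) For ROC-AUC, suppose that no group of two or more tied points has $\sum v_i>V/2$. Then*

$$\mathrm d_{\mathsf{KS}}(Q,\mathcal N(\mu,\sigma^2))\le\frac{Cn}{V^{3/2}}.$$

*(b) For AP with distinct scores,*

$$\mathrm d_{\mathsf{KS}}(Q,\mathcal N(\mu,\sigma^2))\le\frac{Cn^2\log(n/V)}{V^{5/2}}.$$

When $V$ is proportional to $n$, both bounds are $O(n^{-1/2})$.

## 4 LOWER BOUNDS

**Obstructions of Shape.** Our examples place most missing labels in a *band* of low influence and a few *strays* far from it. The strays make the distribution skewed or bimodal. The next lemma detects both effects.

**Lemma 4.** *Let $T$ be any random variable on the same probability space as the labels.*

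*(a) Let $S=U+\sum_{i\in I}\alpha_i\xi_i$, where $p_i=1/3$ on $I$, and $U$ is symmetric about $0$ and independent of $(\xi_i)_{i\in I}$. Suppose that, for some $A\ge1$,*

$$\mathbb EU^2\le A,\qquad\sum_I\alpha_i^2\le A,\qquad\kappa:=\Big|\sum_I\alpha_i^3\Big|\ge\frac12\sum_I|\alpha_i|^3.$$

*There is $c_A>0$, depending only on $A$, such that every symmetric $G$ satisfies*

$$\mathrm d_{\mathsf{KS}}(T,G)+\mathbb E\min\{1,|T-S|\}\ge c_A\kappa.$$

*(b) If $r=\mathbb E\min\{1,|T-\xi_i|\}$, then every unimodal $G$ satisfies*

$$\mathrm d_{\mathsf{KS}}(T,G)\ge\tfrac12\min\{p_i,1-p_i\}-5\sqrt r.$$

**Linear Rank Metrics.** By (4), a band at the ROC-AUC pivot contributes variance of order $m^3$ to $D$. A stray contributes order $n^2$, so about $m^3/n^2$ strays match the whole band. A version of this construction works for every metric of the form (1), however irregular its weights.

**Theorem 5 (Universal Lower Bound).** *There is an absolute constant $c>0$ with the following property. For every normalised linear rank metric and every $1\le m\le cn$, some regular instance with $m$ missing labels satisfies*

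$$\inf_{G\ \mathrm{symmetric}}\mathrm d_{\mathsf{KS}}(Q,G)\ge c\min\Big\{1,\frac n{m^{3/2}}\Big\}.$$

*If $m=o(n^{2/3})$, these instances are at distance at least $1/6-o(1)$ from every unimodal distribution.*

With Theorem 3(a), this shows that ROC-AUC has the best worst-case Gaussian rate in its class, over regular instances with $m\le cn$.

**Average Precision.** AP admits a stronger degeneracy. When positives are scarce, the influences of a band at the bottom of the ranking vary by only $O(m^2/n^2)$. Tuning the number of observed positives at the top moves all of them close to zero. Strays near the top then have influence of order at least $\log(n/m)$.

**Theorem 6 (Lower Bound for AP).** *For $C\le m\le cn$, some regular instance with $m$ missing labels satisfies*

$$\inf_{G\ \mathrm{symmetric}}\mathrm d_{\mathsf{KS}}(Q,G)\ge c\min\Big\{1,\frac{n^2\log(n/m)}{m^{5/2}}\Big\}$$

*for AP. If $m\to\infty$ and $m=o(n^{4/5}(\log n)^{2/5})$, these instances are at distance at least $1/6-o(1)$ from every unimodal distribution.*

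Since $V\asymp m$ on regular instances, Theorems 3, 5 and 6 give the main conclusion.

**Corollary 7 (Sharp Rates).** *For $C\le m\le cn$, the largest error of PEMI-Gauss over regular instances with $m$ missing labels is*

$$\Theta\Big(\min\Big\{1,\frac n{m^{3/2}}\Big\}\Big)\ \text{ for ROC-AUC},\qquad\Theta\Big(\min\Big\{1,\frac{n^2\log(n/m)}{m^{5/2}}\Big\}\Big)\ \text{ for AP}.$$

*The same rates hold if the best symmetric approximation is chosen separately for each instance.*

## 5 A CALIBRATED EXAMPLE

The failure does not require adversarially chosen observed labels. Suppose that borderline cases are held for review, and that other labels are occasionally lost.

**Proposition 8.** *Let $m\to\infty$ with $m=o(n^{2/3})$. Draw $n$ iid points with $X\sim\mathcal U[0,1]$, score $X$ and label $Y\mid X\sim\mathcal B(X)$. Independently of $Y$ given $X$, hide the label with probability $1$ if $|X-\frac12|\le m/(2n)$, and with probability $1/n$ otherwise. Impute with the exact probabilities $p_i=X_i$.*

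*For all large $n$, with probability at least $1/6$ over the observed data, the predictive distribution of ROC-AUC is at KS distance at least $1/11$ from every unimodal distribution.*

Here the model is perfectly calibrated, the labels are missing at random, and the number of missing labels tends to infinity. Better calibration therefore cannot repair the Gaussian approximation.

## 6 CONCLUSION

For ROC-AUC and AP, worst-case Gaussian guarantees depend on the number of observed labels as well as the number of missing ones. Over regular instances the thresholds are $n^{2/3}$ and $n^{4/5}(\log n)^{2/5}$. Below them, one should inspect the influences in Proposition 2 or sample with PEMI, which our lower bounds do not affect.

Some questions remain:

- Our constants are not optimised, and the lower bounds are proved only for $m\le cn$.
- Above the thresholds, the lower bounds concern symmetric approximations. A correction for skewness might do better.
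- Theorem 5 need not be tight for other members of its class, such as NDCG.

## A Proofs and Ancillary Results

We write $\|X\|_2=(\mathbb EX^2)^{1/2}$. Invertible affine maps preserve KS distance, symmetry and unimodality, so we may rescale $Q$ freely.

### A.1 Quadratic Forms

We use Theorem 3.1(2) of Eichelsbacher et al. (2023). For $F$ as in (2) with variance $1$, put

$$u_i=\sum_jb_{ij}\xi_j,\qquad\Gamma=\sum_iv_i(a_i+u_i)(a_i+u_i/2),\qquad\psi_i=(a_i+u_i)\,|a_i+u_i/2|.$$

In their notation, $D_iF=\sqrt{v_i}(a_i+u_i)$ and $-D_iL^{-1}F=\sqrt{v_i}(a_i+u_i/2)$. Their domain conditions are automatic for finitely many variables, and their bound reads

$$\mathrm d_{\mathsf{KS}}(F,\mathcal N(0,1))\le\mathbb E|1-\Gamma|+2\,\mathbb E\Big|\sum_i\xi_i\psi_i\Big|.\tag{6}$$

**Proof of Lemma 1.** Let $\beta=\beta(b)$, $M=(\sqrt{v_iv_j}\,b_{ij})$ and $\rho_i^2=\mathbb Eu_i^2\le\beta^2$. By (2),

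$$\sum_iv_ia_i^2\le1,\qquad\sum_iv_i\rho_i^2=\|M\|_{\rm HS}^2\le2.$$

*First term of (6).* We have

$$\Gamma=\sum_iv_ia_i^2+\frac32\sum_iv_ia_iu_i+\frac12\sum_iv_iu_i^2,$$

so $\mathbb E\Gamma=1$. The variance of $\sum_iv_ia_iu_i$ is $|M(\sqrt{v_i}a_i)_i|^2\le\beta^2$.

Expand $\sum_iv_iu_i^2$ as a quadratic form in $\xi$. Its off-diagonal part has variance at most $2\|M^2\|_{\rm HS}^2\le4\beta^2$. Its diagonal part $\sum_j\rho_j^2\xi_j^2$ has variance at most $\sum_jv_j\rho_j^4\le2\beta^2$. Hence $\mathbb E|1-\Gamma|\lesssim\beta$.

*Second term of (6).* Let $\Delta_j$ denote the value at $Y_j=1$ minus the value at $Y_j=0$. Since $\psi_i$ does not depend on $Y_i$, for $i\ne j$ we have

$$\mathbb E[\xi_i\xi_j\psi_i\psi_j]=v_iv_j\,\mathbb E[\Delta_j\psi_i\,\Delta_i\psi_j].$$

Therefore

$$\Big\|\sum_i\xi_i\psi_i\Big\|_2^2\le\sum_iv_i\mathbb E\psi_i^2+\sum_{i\ne j}v_iv_j\mathbb E(\Delta_j\psi_i)^2.$$

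Now $\psi_i^2\le8(a_i^4+u_i^4)$ and $\mathbb Eu_i^4\le3\rho_i^4+\sum_jv_jb_{ij}^4\le4\beta^2\rho_i^2$. The first sum is thus $O(|a|_4^4+\beta^2)$.

Also $|\Delta_j\psi_i|\le2|b_{ij}|(|a_i|+|u_i|+\beta)$. The second sum is thus at most

$$12\sum_iv_i\rho_i^2(a_i^2+\rho_i^2+\beta^2)\le60\beta^2.$$

Substituting into (6) proves the lemma. ∎

### A.2 Ratios

Assume $V\ge8$. Let $\eta=W/\mathbb EW-1$ have coefficients $a',b'$. For both metrics,

$$|a_i'|\le V^{-1},\qquad|b'_{ij}|\le V^{-2},\qquad\|\eta\|_2^2\le2/V.\tag{7}$$

For AP, $a_i'=1/\bar N\le1/V$ and $b'=0$. For ROC-AUC, Jensen's inequality gives $V\le\bar N(n-\bar N)/n$, so

$$\mathbb EW=\bar N(n-\bar N)-V\ge(n-1)V.$$

The linear coefficients of $W$ have modulus at most $n-1$, its quadratic coefficients equal $-2$, and $n-1\ge2V$. This proves the first two bounds in (7). The third follows from (2).

Split $D=D_1+D_2$ into its linear and quadratic parts. On the event $|\eta|\le1/2$, the quantity $(Q-\mu)\mathbb EW=D/(1+\eta)$ differs from $D_1$ by at most $|D_2|+2|D\eta|$. By (7), Chebyshev and Cauchy–Schwarz, every $\nu\ne0$ satisfies

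$$\mathbb E\min\Big\{1,\Big|\frac{(Q-\mu)\mathbb EW-D_1}{\nu}\Big|\Big\}\lesssim\frac1V+\frac{\|D_2\|_2+s/\sqrt V}{|\nu|}.\tag{8}$$

**Proof of Proposition 2.** We clear the denominator, as in the Geary–Hinkley transformation used by Dervovic and Cashmore. Fix $|x|\le\sqrt V/4$ and put $F_x=D/s-x\eta$. When $W>0$,

$$Q\le\mu+x\sigma\iff F_x\le x.$$

By (7), $\mathbb P(W=0)\le2/V$, and $\tau=\|F_x\|_2$ satisfies $|\tau-1|\le|x|\sqrt{2/V}\le1/2$. The same bounds give $|xa'|_4^2\le V^{-1/2}$ and $\beta(xb')\le V^{-1/2}$. Applying Lemma 1 to $F_x/\tau$ yields

$$|\mathbb P(F_x\le x)-\Phi(x/\tau)|\lesssim\frac{|a|_4^2}{s^2}+\frac{\beta(b)}s+\frac1{\sqrt V}.$$

Moreover, $|\Phi(x/\tau)-\Phi(x)|\lesssim V^{-1/2}x^2e^{-2x^2/9}\lesssim V^{-1/2}$. This proves the bound for $|x|\le\sqrt V/4$. Monotonicity of cdfs extends it to all $x$, because $\Phi(-\sqrt V/4)\lesssim V^{-1/2}$. ∎

### A.3 Proof of Theorem 3

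Part (a) is trivial if $V<8$, and part (b) is trivial if $V^2<8n$. We exclude these cases. Since $n\ge4V$, we then have $V\ge8$ in both parts.

Let $i_1$ be the first index with $\sum_{j\le i_1}v_j\ge V/4$. Let $i_2$ be the last index with $\sum_{j\ge i_2}v_j\ge V/4$. Then

$$\sum_{i_1\le j\le i_2}v_j>V/2,\qquad\text{and hence}\qquad i_2-i_1\ge V.$$

Suppose that $a_i-a_j\ge\delta>0$ whenever $i\le i_1$ and $j\ge i_2$. In one of these two groups every influence has modulus at least $\delta/2$, so

$$s^2\ge V\delta^2/16.\tag{9}$$

*(a) ROC-AUC.* The condition on ties forces $\hat y_{i_1}>\hat y_{i_2}$. For $t>t'$,

$$g(t)-g(t')=\sum_{t'<\hat y_j\le t}(1-p_j)+\sum_{t'\le\hat y_j<t}p_j\ \ge\sum_{t'\le\hat y_j\le t}v_j.$$

By (3), we may take $\delta=V/2-2\ge V/4$. Thus $s\gtrsim V^{3/2}$.

Each first derivative of $Z$ or $W$ has modulus at most $n$. Hence $|a_i|\le2n$ and $|a|_4^2\le2ns$. Since $|b_{ij}|\le2$, we also have $\beta(b)\le2V\le n$. Proposition 2 now gives the claim.

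*(b) Average precision.* Write (5) as $a_i=g_i+(1-p_i)/i-\mu$, where $g_i=\sum_jp_j/\max(i,j)$ is nonincreasing. For $i\le i_1$ and $j\ge i_2$,

$$a_i-a_j\ge g_{i_1}-g_{i_2}-\frac1{i_2}\ge\frac V4\Big(\frac1{i_1}-\frac1{i_2}\Big)-\frac1{i_2}\ge\frac1{i_2}\Big(\frac{V^2}{4n}-1\Big)\ge\frac{V^2}{8n^2}.$$

By (9), $s^2\gtrsim V^5/n^4$.

We have $\sum_jj^{-1/2}/\max(i,j)\le4i^{-1/2}$. Schur's test therefore bounds the operator norm of the nonnegative matrix $b$ by $4$, which gives $\beta(b)\le4$.

Put $\lambda=\log(n/V)>1$ and $x_0=ne^{-6\lambda}$. From (5), $|a_i|\le1+\log(n/i)$. Splitting the indices at $x_0$ gives

$$|a|_4^4\le(1+6\lambda)^2s^2+\int_0^{x_0}\Big(1+\log\frac nx\Big)^4dx\lesssim\lambda^2s^2+\frac{V^5}{n^4}\lambda^4e^{-\lambda}\lesssim\lambda^2s^2.$$

Proposition 2 bounds the error by $O(\lambda/s+V^{-1/2})=O(n^2\lambda/V^{5/2})$. ∎

### A.4 Proof of Lemma 4

*(a)* Constants in this part may depend on $A$. Reflecting $S$, $T$ and $G$ if necessary, assume $\sum_I\alpha_i^3=\kappa>0$. Let $\varepsilon$ be the left side of the claimed inequality. Since $\kappa\le A^{3/2}$, we may assume $\varepsilon\le1/8$.

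We have $\mathbb ES^2\le2A$. By Chebyshev's inequality, $G$ gives mass at least $7/8-2\varepsilon>1/2$ to $\{|x|\le4\sqrt A+1\}$. Its centre of symmetry $\theta$ therefore lies in this interval.

Let $\varphi$ be the characteristic function of $S$. Near zero, the characteristic function of $U$ is real and positive. The third cumulant of $\mathcal B(1/3)$ is $2/27$, and $\sum_I\alpha_i^4\le2\sqrt A\,\kappa$. Hence, for small $t>0$,

$$\varphi(t)=|\varphi(t)|e^{-\mathrm i\vartheta(t)},\qquad\vartheta(t)=\frac{\kappa t^3}{81}\,(1+O(t)).$$

Choose $t_0=t_0(A)\le1$ so that, on $(0,t_0]$,

$$|\varphi(t)|\ge\frac12,\qquad\frac{\kappa t^2}{100}\le\frac{\vartheta(t)}t\le\frac{\kappa t^2}{50},\qquad|\vartheta(t)+\theta t|\le1.$$

The ratio $\vartheta(t)/t$ is at most $\kappa t_0^2/800$ on $[t_0/8,t_0/4]$ and at least $\kappa t_0^2/400$ on $[t_0/2,t_0]$. On one of these intervals, $\vartheta(t)/t+\theta$ therefore has constant sign and modulus at least $\kappa t_0^2/1600$.

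Fix in advance a smooth probability density supported in each interval, and let $\chi$ be the one on the interval just selected. Define $f(x)=\int\chi(t)\sin(tx)\,dt$. Then

$$|\mathbb Ef(S-\theta)|=\Big|\int\chi(t)\,|\varphi(t)|\sin(\vartheta(t)+\theta t)\,dt\Big|\gtrsim\kappa.$$

The function $f$ is an odd Schwartz function with $|f|,|f'|\le1$. In particular, $\int f(x-\theta)\,dG(x)=0$. Comparing $S$ with $T$, and then $T$ with $G$ by integration by parts, gives

$$|\mathbb Ef(S-\theta)|\le2\,\mathbb E\min\{1,|T-S|\}+\mathrm d_{\mathsf{KS}}(T,G)\int|f'|\lesssim\varepsilon.$$

*(b)* Put $\tau=\sqrt r$. We may assume $\tau\le1/4$. One of the two values $x$ of $\xi_i$ is at distance at least $1/2$ from the mode of $G$. By unimodality, $G$ gives $[x-\tau,x+\tau]$ mass at most $2\tau/(1/2-\tau)\le8\tau$. By Markov's inequality, $T$ gives it mass at least $\min\{p_i,1-p_i\}-\tau$. These masses differ by at most $2\,\mathrm d_{\mathsf{KS}}(T,G)$. ∎

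### A.5 Linear Rank Metrics

Rescale $h$ so that $\max h=1$. Let $J=[n/4,3n/4]\cap\mathbb Z$ and $R=w_{\min J}-w_{\max J}$. We first find a position where both $w$ and $h$ behave smoothly, using the usual covering proof of the maximal inequality of Hardy and Littlewood (1930).

**Lemma 9.** *For $n\ge C$ there are an integer $j_*\in[n/3,2n/3]$ and a number $\gamma=O(1/n)$ such that, for all integers $|u|\le n/12$,*

$$|w_{j_*+u}-w_{j_*}|\lesssim\frac{R|u|}n,\qquad\frac{h(j_*)}{h(j_*+u)}=1+\gamma u+O\Big(\frac{u^2}{n^2}\Big).$$

*Proof.* Let $h'_j=h(j)-h(j-1)$. Concavity and nonnegativity give $h\ge1/4$ and $|h'_j|\le4/n$ on $J$. Define $z_j=w_j/R+nh'_j$, omitting the first term if $R=0$. This sequence is nonincreasing and drops by at most $9$ across $J$.

Call $j\in J$ *bad* if $|z_i-z_j|>200|i-j|/n$ for some $i\in J$. Each bad point lies in an integer interval $E\subseteq J$ across which $z$ drops by more than $100|E|/n$. In a minimal cover of the bad points by such intervals, no point belongs to three intervals. The drops therefore sum to at most $18$, and there are at most $0.18n$ bad points.

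Choose $j_*\in[n/3,2n/3]$ that is not bad. Both summands of $z$ are nonincreasing, so for $i\in J$,

$$|w_i-w_{j_*}|\le\frac{200R|i-j_*|}n,\qquad|h'_i-h'_{j_*}|\le\frac{200|i-j_*|}{n^2}.$$

Summing the second bound gives $h(j_*+u)=h(j_*)+h'_{j_*}u+O(u^2/n^2)$. Taking reciprocals proves the lemma with $\gamma=-h'_{j_*}/h(j_*)$. ∎

**Proof of Theorem 5.** Put $q=m/n$, assumed small, and $k=\lceil mq^2\rceil\le m$. Adding a constant to all weights leaves $L$ unchanged, so assume $w_{j_*}=0$.

*The instance.* Let $I$ be the first $k$ or the last $k$ positions, whichever gives the larger value of $\nu=(\sum_Iw_i^2)^{1/2}$. The weights on $I$ are all nonnegative or all nonpositive. We have $\nu>0$ because $w_1>w_n$. Monotonicity gives $\nu\ge R\sqrt k/2$, and so

$$R\le\frac{2\nu}{\sqrt k}\le\frac{2\nu}{q\sqrt m}.\tag{10}$$

Set $p_i=1/3$ on $I$, and $p_i=1/2$ on a band $B=\{t+1,\dots,t+m-k\}$. All other labels are observed: positive up to position $t$, and negative afterwards. Choose the integer $t$ so that $|\bar N-j_*|\le1$. Then $|t-j_*|\le m+1$, so $B$ lies within $3m$ of $j_*$ and is disjoint from $I$. The variable $u=N-j_*$ satisfies $|u|\le m+1$ and $\mathbb Eu^2\lesssim m$.

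*Linearisation.* Write $L=L_0-X+\rho$, where

$$L_0=\sum_iw_i(\mathbb 1\{i\le j_*\}-p_i),\qquad X=\sum_iw_i\xi_i,\qquad\rho=\sum_{i\le N}w_i-\sum_{i\le j_*}w_i.$$

Only $I$ and the positions within $3m$ of $j_*$ contribute to $L_0$. By Lemma 9, the latter positions have weights $O(Rq)$, and $|\rho|\lesssim Ru^2/n$. Using (10),

$$|L_0|\lesssim\nu\sqrt k+Rqm\lesssim\nu\sqrt m,\qquad\sum_Bw_i^2\lesssim\nu^2\frac{mq^2}k,\qquad\mathbb E|\rho|\lesssim\frac{q\nu}{\sqrt k}.$$

In particular, $\|X\|_2\lesssim\nu$.

Define $T=[L_0-h(j_*)(1-Q)]/\nu$, an affine function of $Q$. By (1) and Lemma 9,

$$\nu T=X-\gamma L_0u+O\Big(\frac{|L_0|u^2}{n^2}+\frac{|Xu|}n+|\rho|\Big).$$

Put $\zeta=\gamma L_0/\nu=O(q/\sqrt m)$, $\alpha_i=w_i/\nu-\zeta$ and $S=\sum_{I\cup B}\alpha_i\xi_i$. Since $|u-\sum_i\xi_i|\le1$,

$$\mathbb E|T-S|\lesssim|\zeta|+\frac{m^{3/2}}{n^2}+\frac{\sqrt m}n+\frac q{\sqrt k}\lesssim\frac q{\sqrt k}.\tag{11}$$

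*Skewness.* The band term $U=\sum_B\alpha_i\xi_i$ is symmetric, and

$$\mathbb EU^2\lesssim mq^2/k+q^2\lesssim1,\qquad\sum_I\alpha_i^2\lesssim1.$$

The vector $x=(w_i/\nu)_{i\in I}$ has constant sign and unit $\ell^2$ norm, so $\|x\|_{\ell^3}\ge k^{-1/6}$. The vector $(\alpha_i)_{i\in I}$ differs from $x$ by $|\zeta|k^{1/3}\lesssim qk^{-1/6}$ in $\ell^3$. By Hölder's inequality, both $|\sum_I\alpha_i^3|$ and $\sum_I|\alpha_i|^3$ equal $(1+O(q))\|x\|_{\ell^3}^3$.

For small $q$, Lemma 4(a) therefore applies with an absolute $A$ and with $\kappa\ge1/(2\sqrt k)$. Together with (11), it gives

$$\mathrm d_{\mathsf{KS}}(T,G)\ge\frac{c_A/2-Cq}{\sqrt k}\gtrsim\min\Big\{1,\frac n{m^{3/2}}\Big\}$$

for every symmetric $G$, once $q$ is below an absolute constant.

*Bimodality.* If $m=o(n^{2/3})$, then $mq^2\to0$, so eventually $k=1$. The single stray has coefficient $\pm1+o(1)$, while $\mathbb EU^2\to0$ and $\mathbb E|T-S|\to0$. Apply Lemma 4(b) to $\pm T$. ∎

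### A.6 Proof of Theorem 6

First suppose that $m\ge n^{2/3}$. Put

$$q=m/n,\qquad\lambda=\log(1/q),\qquad k=\lceil mq^4/\lambda^2\rceil,$$

with $q$ small. Then $mq^2\ge1$ and $k\le2mq^2$.

*The instance.* For an integer $K\in[qm/10,\,qm+1]$, which exceeds $2k$, set:

- $p_i=1/3$ on $I=\{k+1,\dots,2k\}$;
- $p_i=1$ at all other positions $i\le K$;
- $p_i=1/2$ on the band $B$ formed by the last $m-k$ positions;
- $p_i=0$ elsewhere.

*Tuning $K$.* Let $\Psi(K)=\mathbb EZ-\bar N^2/n$. Uniformly in $K$ we have $\bar N=(1+O(q))m/2$, and so $\bar N^2/n=(1+O(q))qm/4$. The band contributes

$$\sum_{j=1}^{m-k}\frac{1+K-2k/3+(j-1)/2}{2(n-m+k+j)}=(1+O(q))\frac{qm}8$$

to $\mathbb EZ$. The first $K$ positions contribute between $\frac23(K-2k)$ and $K$. For small $q$, it follows that $\Psi(\lceil qm/10\rceil)<0<\Psi(\lceil qm\rceil)$.

Increasing $K$ by one increases $\bar N$, and increases $\mathbb EZ$ by at most $1+m/(n-m)\le2$. We can therefore choose $K$ with $0\le\Psi(K)\le2$. Dividing by $\bar N$ gives

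$$\mu=\bar N/n+O(1/m)=\bar N/n+O(q^2).$$

*Influences.* For $i\in B$, every denominator in (5) equals $(1+O(q))n$. Hence

$$a_i=(1+O(q))\frac{1+\bar N-p_i}n-\mu=O(q^2).$$

For $i\in I$, the positions $2k<j\le K$ contribute $\sum_{2k<j\le K}1/j$ to (5), and all remaining terms total $O(1)$. Hence

$$a_i=\ell+O(1),\qquad\ell:=\log(K/k)\ge\log\frac1{20q}\ge\frac\lambda2.$$

*Skewness.* Put $\nu=\ell\sqrt k$, $T=(Q-\mu)\mathbb EW/\nu$ and $S=D_1/\nu$. The coefficients of $S$ on $I$ are $(1+O(1/\lambda))/\sqrt k$. Its band term $U$ is symmetric, with

$$\mathbb EU^2\lesssim\frac{mq^4}{\lambda^2k}\le1.$$

Lemma 4(a) thus applies with an absolute $A$ and with $\kappa\ge1/(2\sqrt k)$.

Splitting pairs according to whether the larger index lies in $I$ or in $B$,

$$\|D_2\|_2^2=\sum_{i<j}\frac{v_iv_j}{j^2}\le\frac{k^2}{k^2}+\frac{m^2}{(n-m)^2}\lesssim1.$$

Consequently $s\lesssim\nu$, and (8) gives

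$$\mathbb E\min\{1,|T-S|\}\lesssim\frac1{\lambda\sqrt k}+\frac1{\sqrt m}\lesssim\frac{1/\lambda+q}{\sqrt k}.$$

Once $q$ is below an absolute constant, every symmetric $G$ therefore satisfies

$$\mathrm d_{\mathsf{KS}}(T,G)\gtrsim\frac1{\sqrt k}\gtrsim\min\Big\{1,\frac{n^2\lambda}{m^{5/2}}\Big\}.$$

*Smaller $m$.* If $C\le m<n^{2/3}$, carry out the construction with $n'=\lfloor m^{3/2}\rfloor$ in place of $n$. Then $q\le2/\sqrt m$ is small and $k=1$, so the distance is bounded below by a constant. Append $n-n'$ observed negatives at the bottom of the ranking, which leaves AP unchanged.

*Bimodality.* Suppose $m\to\infty$ and $m=o(n^{4/5}(\log n)^{2/5})$. In both versions of the construction, $q\to0$ and $mq^4/\lambda^2\to0$. Eventually $k=1$, and the estimates above give $\mathbb E\min\{1,|T-\xi_2|\}\to0$. Apply Lemma 4(b). ∎

### A.7 Proof of Proposition 8

Call $\{|X-\frac12|\le m/(2n)\}$ the band. The number of missing labels outside it converges to a Poisson variable of mean $1$. With probability tending to $1/(2e)>1/6$, there is exactly one such label and its score $x$ satisfies $\min\{x,1-x\}\in[1/5,9/20]$. Work on this event, and let $j$ be the rank of that label.

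Before sorting, the parameters $p_i$ are iid, bounded and of mean $1/2$. Thus $\bar N=n/2+O_{\mathbb P}(\sqrt n)$, and (4) gives $i_0=n/2+O_{\mathbb P}(\sqrt n)$.

The empirical cdf of the scores has uniform error $O_{\mathbb P}(n^{-1/2})$. The band contains $(1+o_{\mathbb P}(1))m$ points, whose ranks are therefore $n/2+O_{\mathbb P}(m+\sqrt n)$. By (3) and (4),

$$\sum_{\rm band}a_i^2=O_{\mathbb P}(m^3+mn)=o_{\mathbb P}(n^2),\qquad|a_j|\ge\frac n{20}-o_{\mathbb P}(n),\qquad\|D_2\|_2\le V=o_{\mathbb P}(n).$$

Moreover, $V\to\infty$ in probability and $s=O_{\mathbb P}(|a_j|)$. Take $\nu=a_j$ in (8) and put $T=(Q-\mu)\mathbb EW/a_j$, with expectations conditional on the observed data. Then $\mathbb E\min\{1,|T-\xi_j|\}=o_{\mathbb P}(1)$. By Lemma 4(b), the distance to every unimodal distribution is at least $1/10-o_{\mathbb P}(1)$, which proves the claim. ∎
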